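# Uniform size control for real-time monitoring with RCA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Trapani showed that the weighted CUSUM of the WLS residuals of a Random Coefficient Autoregression has the same null limit at every fixed stationary, boundary or explosive parameter. We determine when this limit is uniform. Let $m$ be the size of the training sample and $\sigma$ the standard deviation of the random coefficient. If $\sigma$ stays away from zero, size is controlled uniformly over all real values of the mean root, without the density and independence conditions used so far. If $\sigma$ may shrink, then under mild conditions on the errors, uniform size control holds if and only if $m\sigma^4\to\infty$. At the threshold we find a new limit law, driven by Brownian local time, under which the procedure over-rejects at all small nominal levels. We also cover the model with covariates on the boundary between stationarity and explosiveness, a case which had been left open.

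## 1. Introduction

A series that is being watched for the start of a bubble, or of an epidemic wave, is seldom far from the border between stability and explosion. A monitoring rule is useful there only if its false alarm rate can be trusted on both sides of the border, and arbitrarily close to it. The Random Coefficient Autoregressive (RCA) model

$$y_i=(\beta_i+\sigma e_i)y_{i-1}+u_i,\qquad i\ge1,\tag{1.1}$$

suits this purpose, because a random root makes inference on its mean Gaussian in every regime (Aue and Horváth, 2011; see also Hill and Peng, 2014). Horváth and Trapani (2023), hereafter HT, used this fact to build sequential tests in the tradition of Chu et al. (1996) and Horváth et al. (2004). Their main result, Theorem 3.1, gives a single null limit for the weighted CUSUM of the Weighted Least Squares (WLS) residuals in all regimes.

That theorem holds the parameters fixed. In ordinary autoregressions, pointwise limits need not control size (Mikusheva, 2007), and the same concern arises here. In the macroeconomic data of Horváth and Trapani (2019), as summarised by Nishi (2023), the estimated roots are close to one and the positive estimates of $\sigma^2$ range from $7.2\times10^{-5}$ to $8.2\times10^{-3}$. Aue (2008), Lieberman and Phillips (2020) and Nishi (2023) study shrinking $\sigma$ for other statistics and along particular sequences. We know of no uniform result for monitoring.

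A second gap concerns covariates. When these are present, HT exclude the boundary regime for want of a rate of divergence of $|y_i|$. Horváth et al. (2024) meet the same obstacle in GARCH models. Other recent advances in monitoring work with stationary errors (Bastian and Kutta, 2025) or with a non-random unit root (Astill et al., 2026).

*Main contributions of this paper*

We keep the detector and the boundary function of HT and obtain four results.

First, their limit theorem holds uniformly over $\beta\in\mathbb R$ when $\sigma$ is bounded away from zero. Their auxiliary assumptions for the nonstationary regimes are not needed.

Second, $\sigma$ may tend to zero, and uniformity survives exactly as long as $m\sigma^4\to\infty$. The threshold $\sigma\asymp m^{-1/4}$ lies well above the scale $m^{-1/2}$ of local stochastic unit root models.

Third, we derive the limit law at the threshold and show that its tail is heavier than the nominal one.

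Fourth, we settle the boundary case with covariates, again uniformly. The covariates need only be stationary, ergodic and square integrable.

Section 2 describes the procedure, Section 3 states the main theorems, Section 4 treats covariates, and Section 5 concludes. Lemmas and proofs are in Appendices A and B. Results of HT are cited as they appear in the arXiv version.

NOTATION. Convergence in distribution is written $\Rightarrow$. The processes $W,W_1,W_2$ are standard Wiener processes. The letters $c,C$ denote positive constants that do not depend on $m$ or on time indices. We put

$$f(y)=\frac1{1+y^2},\qquad q(y)=yf(y),\qquad q_i=q(y_{i-1}),\qquad w_i=1-f(y_{i-1}).$$

## 2. Model and monitoring scheme

We work under the null hypothesis $H_0$ that $\beta_i=\beta$ for all $i$ in (1.1). The initial value $y_0$ is a constant and $\sigma>0$. In the notation of HT, $\epsilon_{i,1}=\sigma e_i$ and $\epsilon_{i,2}=u_i$. The law of $(e_0,u_0)$ is fixed throughout.

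**Assumption 2.1.** The pairs $(e_i,u_i)$, $i\in\mathbb Z$, are i.i.d., with $Ee_0=Eu_0=Ee_0u_0=0$, $Ee_0^2=1$ and $0<Eu_0^2=\sigma_u^2<\infty$.

The regime is called stationary, boundary or explosive according as $E\log|\beta+\sigma e_0|$ is negative, zero or positive. From the training sample $y_1,\dots,y_m$ one computes

$$\widehat\beta_m=\frac{\sum_{i=2}^my_iq_i}{\sum_{i=2}^mw_i},\qquad \widehat\xi_i=(y_i-\widehat\beta_my_{i-1})q_i,\qquad \widehat s_m^2=\frac1m\sum_{i=2}^m\widehat\xi_i^{\,2}.$$

Fix $0\le\psi<1/2$ and let $g(t)=t^\psi(1+t)^{1-\psi}$. For a critical value $z$, the open-ended rule of HT stops at

$$\tau_m(z)=\inf\{k\ge1:T_m(k)\ge z\},\qquad T_m(k)=\frac{\big|\sum_{i=m+1}^{m+k}\widehat\xi_i\big|}{\widehat s_m\,m^{1/2}g(k/m)}.\tag{2.1}$$

If an estimator is undefined or $\widehat s_m=0$, we set $T_m(k)=\infty$. Write $T_m=\sup_kT_m(k)$ and $T_\psi=\sup_{0<t\le1}|W(t)|/t^\psi$. The largest size distortion over all critical values is

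$$D_m=\sup_{z>0}\big|P\{\tau_m(z)=\infty\}-P\{T_\psi<z\}\big|.$$

It depends on $(\beta,\sigma,y_0)$. The law of $T_\psi$ is continuous, so along any sequence of parameters, $D_m\to0$ if and only if $T_m\Rightarrow T_\psi$.

## 3. Asymptotics

### 3.1. Uniform size control

**Theorem 3.1.** *Let Assumption 2.1 and $H_0$ hold. Then, for every $K\ge1$,*

$$\lim_{m\to\infty}\ \sup\{D_m:\ \beta\in\mathbb R,\ 1/K\le\sigma\le K,\ |y_0|\le K\}=0.$$

For fixed parameters, the proof also shows that $\widehat s_m^2$ converges to the variance used by HT. Theorem 3.1 therefore contains their Theorem 3.1; a random $y_0$ independent of the subsequent errors is handled by conditioning. The bounded density, the independence of the two errors, the non-atomicity condition and the moment of order $\nu>2$ are all removed.

To let $\sigma$ shrink we use the following condition. It is weaker than Assumption 3.1 of HT, since every law with a density satisfies (ii).

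**Assumption 3.1.** (i) $e_0$ and $u_0$ are independent. (ii) The characteristic function $\phi$ of $u_0$ satisfies $\limsup_{|t|\to\infty}|\phi(t)|<1$.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 and $H_0$ hold, and let $0<\underline\sigma_m\le K$. If $m\underline\sigma_m^4\to\infty$, then*

$$\lim_{m\to\infty}\ \sup\{D_m:\ \beta\in\mathbb R,\ \underline\sigma_m\le\sigma\le K,\ |y_0|\le K\}=0.\tag{3.1}$$

*Conversely, if $Ee_0^4<\infty$, then (3.1) implies $m\underline\sigma_m^4\to\infty$.*

Uniformity is obtained from the weighted approximation (A.2) of the whole residual process. Since $g$ is increasing, the same approximation gives uniform versions of the limits of HT for the Page-CUSUM and for long closed-ended horizons (their Theorem 3.2 and the first two parts of their Theorem 3.6).

### 3.2. Asymptotics at the threshold

Let $W_1$ and $W_2$ be independent, and let $L(t)=\max_{s\le t}(-W_1(s))$. By Lévy's theorem, $L$ is a Brownian local time at zero.

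**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 and $H_0$ hold, with $Ee_0^4<\infty$ and $y_0$ bounded. Suppose that*

$$m^{1/2}\sigma^2\to\vartheta\in(0,\infty),\qquad \beta=1+\tfrac12\sigma^2-\tfrac13\sigma^3Ee_0^3 .$$

*Put $\varrho=\pi\sigma_u/(2\vartheta)$ and $M(t)=W_1(t)+W_2(\varrho L(t))$. Then*

$$T_m\Rightarrow T_{\psi,\varrho}=\sup_{t>0}\frac{|M(1+t)-(1+t)M(1)|}{(1+\varrho L(1))^{1/2}\,g(t)}.$$

*For all large $z$ we have $P\{T_{\psi,\varrho}>z\}\ge\exp(-Cz^{4/3})$, whereas $P\{T_\psi\ge z\}\le\exp(-cz^2)$.*

Thus the ratio of the limiting false alarm probability to the nominal one diverges as the nominal level tends to zero.

The exponent has a simple explanation. The random coefficient contributes about $m\sigma^2$ to the variance of the CUSUM. The additive error contributes only while $y_i$ is near the origin. On the boundary, the time spent there has order $m^{1/2}$ and remains random in the limit, so the training sample cannot predict it. The two contributions balance when $m\sigma^4\asymp1$.

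As an illustration only, the stochastic unit root design simulated by HT has $\beta=1$, $\sigma^2=0.01$ and $\sigma_u^2=0.1$. At $m=200$ the formula above gives $\varrho\approx3.5$. This is the design in which they report rejection rates of up to twice the nominal level at that sample size.

## 4. Monitoring with covariates

Consider now

$$y_i=(\beta+\sigma e_i)y_{i-1}+\lambda^\top\mathbf x_i+u_i,\qquad \mathbf x_i\in\mathbb R^p.\tag{4.1}$$

As in HT, $(\widehat\beta_m,\widehat\lambda_m)$ minimises $\sum_{i=2}^m(y_i-by_{i-1}-l^\top\mathbf x_i)^2f(y_{i-1})$ over $(b,l)$. Put $\widehat\xi_i=(y_i-\widehat\beta_my_{i-1}-\widehat\lambda_m^\top\mathbf x_i)q_i$, and define $\widehat s_m$, $\tau_m$ and $D_m$ from these residuals exactly as in Section 2.

**Assumption 4.1.** The sequence $\{\mathbf x_i\}$ is stationary, ergodic and independent of $\{(e_i,u_i)\}$. The matrix $E\mathbf x_0\mathbf x_0^\top$ is finite and nonsingular.

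**Theorem 4.1.** *Let Assumptions 2.1, 3.1(i) and 4.1 hold. Let $\Theta$ be a compact set of values $(\beta,\sigma,\lambda,y_0)$ on which $\sigma>0$ and $P\{|\beta+\sigma e_0|=1\}<1$. Then $\sup_\Theta D_m\to0$.*

The set $\Theta$ may meet all three regimes, including the boundary excluded in Theorem 4.1 of HT. The condition on $|\beta+\sigma e_0|$ is automatic unless $e_0$ takes only two values. Assumption 3.1(i) is not used if $\Theta$ lies in the stationary region. The boundary function of Section 2 serves in every regime, so no additional nuisance parameter has to be estimated.

## 5. Discussion and conclusions

The weighted CUSUM of WLS residuals can be calibrated without knowing the regime, and this remains true uniformly across the boundary. What limits the method is the amount of randomness in the coefficient: the training sample must be large compared with $\sigma^{-4}$.

Our results concern the null hypothesis and weights $\psi<1/2$. We have not studied uniformity of the Darling–Erdős limit for $\psi=1/2$, nor shrinking $\sigma$ in the presence of covariates.

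## A. Preliminary lemmas

From now on the parameters depend on $m$, with $\sigma$, $y_0$ and $\lambda$ bounded, and statements are meant for all large $m$. Let $\mathcal F_i$ be generated by $(e_j,u_j)$, $j\le i$, together with all the covariates, if there are any. Put

$$A_i=\beta+\sigma e_i,\qquad \Pi_k=A_1\cdots A_k,\qquad \Pi_0=1,$$

$$\xi_i=\sigma e_iw_i+u_iq_i,\qquad v_i=\sigma^2w_i^2+\sigma_u^2q_i^2,\qquad S_n=\sum_{i=2}^n\xi_i .$$

The $\xi_i$ are martingale differences with conditional variances $v_i\le C$, and $|v_i-\sigma^2|\le Cf(y_{i-1})$. Without covariates, $y_i$ is a Markov chain. Reversing the order of the errors shows that its transition operator satisfies

$$\mathcal K^nF(y)=EF\Big(\Pi_ny+\sum_{k=0}^{n-1}\Pi_ku_{k+1}\Big).\tag{A.1}$$

We use the following facts.

**(F1)** (Chow, 1960.) If $N_k$ is a square integrable martingale with $N_0=0$, and $b_k>0$ is nondecreasing, then $P\{\sup_k|N_k|/b_k>x\}\le x^{-2}\sum_kE(N_k-N_{k-1})^2/b_k^2$.

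**(F2)** (Hall and Heyde, 1980, Theorem 2.23; Jacod and Shiryaev, 2003, VI.4.13, VI.6.30 and IX.1.12.) Let $N_m$ be the partial sum processes of a vector martingale difference array. Suppose that they are bounded in $L^2$ at each time, that the Lindeberg condition holds, and that the predictable brackets $\langle N_m\rangle$ converge in distribution to a continuous process. Then $[N_m]-\langle N_m\rangle\to0$ in probability, locally uniformly. Moreover, $(N_m,\langle N_m\rangle)$ is tight, and every limit point has the form $(N,\langle N\rangle)$ with $N$ a continuous martingale.

**(F3)** (Erdős, 1945.) Let $\varsigma_j$ be independent fair signs. If $N$ of the numbers $a_j$ exceed $d$ in modulus, then $\sum_j\varsigma_ja_j$ falls in a given interval of length $d$ with probability at most $C(1+N)^{-1/2}$.

**(F4)** (Choquet and Deny, 1960.) If the support of $u_0$ generates a dense subgroup of $\mathbb R$, then every bounded continuous $\varphi$ with $E\varphi(x+u_0)=\varphi(x)$ for all $x$ is constant.

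**(F5)** (Knight's theorem; Revuz and Yor, 1999, Theorem V.1.9.) Two orthogonal continuous martingales that start at zero and have divergent brackets are independent Wiener processes run at their respective brackets.

**(F6)** If $|Y_{m,i}|\le C$ and $E|\sum_{i\le n}Y_{m,i}|\le Cn^{3/4}$ for all $n$, then $\sup_{n\ge m}n^{-1}|\sum_{i\le n}Y_{m,i}|=o_P(1)$. To see this, apply Markov's inequality along $n=j^5$ and fill the gaps by boundedness.

The first lemma follows the familiar route of weak convergence plus maximal inequalities (see Aue and Kirch, 2024).

**Lemma A.1.** *Suppose that there are constants $s_m>0$, with $ms_m^2\to\infty$, such that:*

*(a) $\sum_{i\le m}Ev_i\le Cms_m^2$ and $\sup_{i>m}Ev_i\le Cs_m^2$;*

*(b) $\sum_{i=2}^m(\xi_i-\widehat\xi_i)^2=o_P(ms_m^2)$ and*

$$\sup_{k\ge1}\frac1{g(k/m)}\Big|\sum_{i=m+1}^{m+k}(\xi_i-\widehat\xi_i)-\frac kmS_m\Big|=o_P(s_mm^{1/2});$$

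*(c) $\big(S_{\lfloor m\cdot\rfloor}/(s_mm^{1/2}),\ \sum_{i\le m}v_i/(ms_m^2)\big)\Rightarrow(M,V)$, with $M$ continuous and $V>0$.*

*Put $\Gamma(t)=M(1+t)-(1+t)M(1)$. Then, on a suitable probability space, $\widehat s_m^2/s_m^2=V+o_P(1)$ and*

$$\sup_{k\ge1}\frac1{g(k/m)}\Big|\frac1{s_mm^{1/2}}\sum_{i=m+1}^{m+k}\widehat\xi_i-\Gamma(k/m)\Big|=o_P(1).\tag{A.2}$$

*In particular $T_m\Rightarrow V^{-1/2}\sup_{t>0}|\Gamma(t)|/g(t)$. Given (a), condition (c) holds, and this limit is distributed as $T_\psi$, if*

*(c′) $\sum_{i\le mt}v_i/(ms_m^2)\to t$ in probability for every $t>0$.*

*Given (a), and without covariates, condition (b) holds if*

*(b′) $\sup_{n\ge m}n^{-1}\sum_{i<n}f(y_i)=o_P(1)$.*

*Proof.* By the Cauchy–Schwarz inequality, $\xi_i^2\le v_i(e_i^2+u_i^2/\sigma_u^2)$. Together with $v_i\le C$, $ms_m^2\to\infty$ and (a), this gives the Lindeberg condition. Hence $\sum_{i\le m}(\xi_i^2-v_i)=o_P(ms_m^2)$ by Theorem 2.23 of Hall and Heyde (1980). Realise the convergence in (c) almost surely. The first part of (b) then gives the claim on $\widehat s_m$.

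Since $g(t)\ge\max(t,t^\psi)$, (F1) and (a) give

$$P\Big\{\sup_{k/m\notin[\epsilon,1/\epsilon]}\frac{|S_{m+k}-S_m|}{s_mm^{1/2}g(k/m)}>x\Big\}\le Cx^{-2}(\epsilon^{1-2\psi}+\epsilon).$$

By (c), the same bound holds for $M(1+t)-M(1)$. On $[\epsilon,1/\epsilon]$ the convergence is uniform, so (b) yields (A.2).

Under (c′), (F2) gives (c) with $M=W$ and $V=1$. In that case $\Gamma(t)/(1+t)$ has the same covariance as $W(t/(1+t))$, and the limit is $T_\psi$.

Without covariates, $\xi_i-\widehat\xi_i=S_mw_i/\sum_{j=2}^mw_j$ and $S_m=O_P(s_mm^{1/2})$. Under (b′) the sum of squares in (b) is therefore $O_P(s_m^2)$. Uniformly in $t=k/m$, the difference $\sum_{i=m+1}^{m+k}w_i/\sum_{j=2}^mw_j-t$ is both $o_P(1)(1+t)$ and $O_P(1)t$. Now (b) follows from

$$\min\{\epsilon(1+t),\,t\}\le\epsilon^{1-\psi}g(t).\tag{A.3}$$

∎

When the parameters converge, a star marks their limits and the quantities built from them. We write $\gamma_*=E\log|\beta_*+\sigma_*e_0|$.

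**Lemma A.2.** *Let Assumption 2.1 hold, and also Assumption 4.1 if there are covariates. If $(\beta,\sigma,\lambda)$ has a finite limit with $\sigma_*\ge0$ and $\gamma_*<0$, then (a), (b) and (c′) hold with $s_m$ constant.*

*Proof.* There are $\alpha\in(0,1]$ and $\rho<1$ such that $E|A_0|^\alpha\le\rho$, both at the limit and for large $m$. The series

$$\bar y_i=\sum_{j\ge0}A_i\cdots A_{i-j+1}(\lambda^\top\mathbf x_{i-j}+u_{i-j})$$

thus defines a stationary solution, and $E|y_i-\bar y_i|^\alpha\le C\rho^i$. Termwise convergence gives $\bar y_0\to\bar y_0^*$ in probability.

Put $\mathbf z=(y,\mathbf x^\top)^\top$. Let $F(y,\mathbf x)$ be an entry of $\mathbf z\mathbf z^\top f(y)$, or $(1-f)^2$, or $q^2$. Then

$$|F(y,\mathbf x)-F(y',\mathbf x)|\le C(1+\|\mathbf x\|^2)\min(1,|y-y'|).$$

Consequently $E|F(y_{i-1},\mathbf x_i)-F(\bar y_{i-1},\mathbf x_i)|^{1/2}\le C\rho^{i/2}$, and these differences have absolute sum $O_P(1)$. The stationary sequence $|F(\bar y_{i-1},\mathbf x_i)-F(\bar y^*_{i-1},\mathbf x_i)|$ has mean $o(1)$. By the maximal ergodic inequality, its averages are uniformly $o_P(1)$. The ergodic theorem at the limit parameter now gives, for each $\epsilon>0$,

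$$\sup_{n\ge\epsilon m}\Big|\frac1n\sum_{i\le n}F(y_{i-1},\mathbf x_i)-EF(\bar y_0^*,\mathbf x_1)\Big|=o_P(1).\tag{A.4}$$

Given $\mathcal F_{-1}$, the variance of $\bar y_0^*$ is at least $\sigma_u^2$. So the limit of $m^{-1}\sum_{i\le m}v_i$ is positive, which gives (a) and (c′). For the same reason, and by Assumption 4.1, $Q_m/m$ has a nonsingular limit, where $Q_m=\sum_{i=2}^m\mathbf z_i\mathbf z_i^\top f(y_{i-1})$ and $\mathbf z_i=(y_{i-1},\mathbf x_i^\top)^\top$.

The WLS estimation error is

$$\mathbf d=Q_m^{-1}\sum_{i=2}^m\mathbf z_i(\sigma e_iy_{i-1}+u_i)f(y_{i-1})=O_P(m^{-1/2}),$$

and $\xi_i-\widehat\xi_i=\mathbf d^\top\mathbf z_iq_i$. As $q^2\le f$, the sum of squares in (b) is at most $\mathbf d^\top Q_m\mathbf d=O_P(1)$. The first normal equation reads $S_m=\mathbf d^\top\sum_{i=2}^m\mathbf z_iq_i$. Uniformly in $k$, the vector $\sum_{i=m+1}^{m+k}\mathbf z_iq_i-(k/m)\sum_{i=2}^m\mathbf z_iq_i$ is $o_P(1)(m+k)$ by (A.4), and it is $O_P(1)k$ by the maximal ergodic inequality. Hence (A.3) gives (b). ∎

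For a fixed law of the coefficients, divergence in probability of non-convergent perpetuities is known (Goldie and Maller, 2000). We need a version that is uniform in the parameters and in the starting point.

**Lemma A.3.** *Let Assumption 2.1 hold, without covariates, and let $\sigma\to\sigma_*>0$. Suppose that $|\beta|\to\infty$, or that $\beta\to\beta_*$ with $\gamma_*\ge0$. Then*

$$\lim_{r\to\infty}\limsup_{m\to\infty}\sup_y\mathcal K^{2r}f(y)=0.\tag{A.5}$$

*For any sequence of parameters, (A.5) implies (b′).*

*Proof.* Take independent fair signs $\varsigma_j$, and exchange $(e_{2j-1},u_{2j-1})$ with $(e_{2j},u_{2j})$ whenever $\varsigma_j=-1$. This changes neither the law of the errors nor the products $\Pi_{2j}$. For $n=2r$, the argument of $F$ in (A.1) becomes

$$Y+\sum_{j\le r}\varsigma_j\Pi_{2j-2}\Delta_j,\qquad \Delta_j=\tfrac12\{u_{2j-1}(1-A_{2j})-u_{2j}(1-A_{2j-1})\},$$

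where $Y$ does not involve the signs. For fixed $d>0$, let $N_r$ count the $j\le r$ with $|\Pi_{2j-2}|>1/2$ and $|\Delta_j|>d$. By (F3),

$$\sup_y\mathcal K^{2r}f(y)\le CE(1+N_r)^{-1/2}.$$

Suppose that $\beta_*$ is finite. Then $E(\Delta_1^*)^2=\sigma_u^2\{(1-\beta_*)^2+\sigma_*^2\}/2>0$, so we can choose $d$ with $P\{|\Delta_1^*|>d\}>0$. The random walk $\log|\Pi_{2j}^*|$ has integrable steps with nonnegative mean, so it exceeds $-\log2$ infinitely often. The conditional Borel–Cantelli lemma gives $N_r^*\to\infty$ a.s. Since $\liminf_mN_r\ge N_r^*$, (A.5) follows. If $|\beta|\to\infty$, use instead $\liminf_mN_r\ge\#\{j\le r:u_{2j-1}\ne u_{2j}\}$.

Finally, the variables $f(y_i)-\mathcal K^{2r}f(y_{i-2r})$ are bounded, centred, and uncorrelated at lags of $2r$ or more. So (F6) and (A.5) give (b′). ∎

The next two lemmas deal with $\sigma\to0$. Under Assumptions 2.1 and 3.1, there is $c_0\in(0,1/2]$ such that

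$$|\phi(t)|\le1-\kappa(t),\qquad |1-\phi(t)|\le C\kappa(t),\qquad\text{where }\kappa(t)=c_0\min(1,t^2).\tag{A.6}$$

Taking Fourier transforms in (A.1) leads to a killed multiplicative random walk. Let $\theta_0$ be exponential with mean 2 and independent of the errors, and put $\theta_k=\theta_0|\Pi_k|$. Define a lifetime $\zeta\in\{0,1,\dots,\infty\}$ by

$$P\{\zeta\ge n\mid\theta_0,A_1,A_2,\dots\}=\prod_{k<n}(1-\kappa(\theta_k)).$$

A subscript $t$ on $P$ or $E$ means that $\theta_0=t$. Set $\iota_n=E[\min(1,\theta_n);\zeta\ge n]$ and $\Lambda(b)=E|A_0|^b$, with $0^0=1$.

**Lemma A.4.** *Let Assumptions 2.1 and 3.1 hold, and let $\delta=(\sigma^2+|1-|\beta||)^{1/2}\to0$.*

*(i) $P\{n\le\zeta<\infty\}+\iota_n\le Cn^{-1/2}$ for all $n\ge1$, and $P\{\zeta=\infty\}\le C\delta$.*

*(ii) If $|\beta|>1$, $0<b\le1/2$ and $\Lambda(b)>1$, then $P\{\zeta=\infty\}\le Cb\delta$, with $C$ not depending on $b$.*

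*Proof.* Only $X=|A_0|$ matters, so we may take $\beta>0$. Since $E[e_0^2;|\sigma e_0|>1/4]\to0$, we have $EX=\beta+o(\sigma^2)$. Also $E(X-1)^2\le\delta^2$.

*Step 1: short times.* Let $\nu$ be the first $k$ with $|\Pi_k|\notin[1/2,2]$. Before time $\nu$, the drift of $(|\Pi_k|-1)^2$ is at most $C\delta^2$. Hence $P\{\nu\le k\}\le C\delta^2k$. For $k<\nu$ we have $\kappa(\theta_k)\ge\kappa(\theta_0)/4$. Integrating over $\theta_0$,

$$P\{\zeta\ge n\}\le CE\min(\nu,n)^{-1/2}\le C(n^{-1/2}+\delta^2n^{1/2}).$$

This proves the first bound in (i) for $n\le\delta^{-2}$. Taking $n=\lfloor\delta^{-2}\rfloor$ proves the second.

*Step 2: an occupation bound.* Put $r_k=\theta_k/\delta$. For $0\le F\le1$, let $J_F(t)=\sum_{k\ge0}E_t[F(r_k);\zeta\ge k]$. We claim that

$$\sup_tJ_F(t)\le C\delta^{-2}\quad\text{implies}\quad EJ_F(\theta_0)\le C/\delta.\tag{A.7}$$

Indeed, the Markov property at $\nu$ gives

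$$J_F(t)\le\sum_{k\ge0}e^{-k\kappa(t)/4}+C\delta^{-2}Ee^{-\nu\kappa(t)/4}\le C/\kappa(t),$$

and $E\min\{\delta^{-2},1/\kappa(\theta_0)\}\le C/\delta$.

We have $\sum_kE_t[\kappa(\theta_k);\zeta\ge k]=P_t\{\zeta<\infty\}\le1$ and $\kappa(\theta_k)\ge c_0\delta^2\min(1,r_k^2)$. So both bounds in (A.7) hold for $F(r)=\min(1,r^2)$.

*Step 3: a tilt.* If $\beta\le1$, put $a=1/2$. The inequality $x^{1/2}\le1+(x-1)/2-c\min\{1,(x-1)^2\}$ gives $\Lambda(1/2)\le1-c\delta^2$. If $\beta>1$, put $a=\inf\{b>0:\Lambda(b)>1\}$. Then $0\le a<1$, $\Lambda(a)=1$, and $\Lambda>1$ on $(a,2]$. In both cases $r_k^a$ and $\min(1,r_k)^a$ are supermartingales, so

$$j_n=E[\min(1,r_n)^a;\zeta\ge n]$$

is nonincreasing.

Start the walk from $r=t/\delta\le1$, and let $N$ be the first $k$ with $r_k>1$. Then

$$P_t\{\zeta<\infty\}\le P_t\{N<\infty\}+\delta^2\sum_kE_t[r_k^2;k<N].$$

The first term is at most $r^a$. If $\beta\le1$, the second is at most $\delta^2\sum_kE_tr_k^{1/2}\le Cr^a$. If $\beta>1$, then $E\min(X,2)^2\ge1+c\delta^2$, and so for every $n$

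$$c\delta^2\sum_{k<n}E_t[r_k^2;k<N]\le E_t\min(r_{N\wedge n},2)^2\le4E_tr_{N\wedge n}^a\le4r^a.$$

Thus $P_t\{\zeta<\infty\}\le C\min(1,t/\delta)^a$ for all $t$. By the Markov property, $P\{n\le\zeta<\infty\}+\iota_n\le Cj_n$. It remains to show that $j_n\le Cn^{-1/2}$ for $n>\delta^{-2}$.

*Step 4: the case $\beta\le1$.* The function $F(r)=\min(1,r)^{1/2}$ satisfies

$$EF(rX)\le F(r)-c\delta^2F(r)1\{r\le1\}.$$

So the times with $r_k\le1$ contribute at most $C\delta^{-2}$ to $J_F(t)$. By Step 2, the same is true of the other times. Now (A.7) gives $nj_n\le\sum_kj_k\le C/\delta\le Cn^{1/2}$.

*Step 5: the case $\beta>1$.* For $0<\eta\le1/2$, put $b=a+\eta$, $\rho=1/\Lambda(b)<1$ and $\ell(r)=(r^a-r^b)/\eta$. The weighted arithmetic–geometric mean inequality gives

$$\ell(r)\le(1-r^b)/b\le\log(1/r).$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $G=\chi\ell\ge0$. We show that

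$$\rho\,EG(rX)\le G(r)-\frac{1-\rho}{\eta}\min(1,r)^a+C\delta^2\min(1,r^2),\qquad r\ge0,\tag{A.8}$$

with $C$ not depending on $a$ or $\eta$.

Let $r\le1/2$. We have $\rho E\ell(rX)=\ell(r)-(1-\rho)r^a/\eta$ and $G(x)\le\ell(x)+Cx^21\{x>1\}$. Since $E[X^2;X>2]\le C\delta^2$, (A.8) follows.

Let $r>1/2$. Convexity of $\Lambda$ gives $(1-\rho)/\eta\le\Lambda(2)-1\le C\delta^2$. So it suffices to prove that $EG(rX)\le G(r)+C\delta^2$. Because $\Lambda(b)>1$, this follows on taking expectations in

$$G(rx)\le G(r)+(rG'(r)+1)(x-1)+\frac{1-x^b}{b}+C(x-1)^2,\qquad x\ge0.$$

For $x\ge1/2$ this inequality is Taylor's formula. Indeed, on that range $x\mapsto G(rx)$ has uniformly bounded first and second derivatives, and $|(1-x^b)/b+x-1|\le C(x-1)^2$. For $x<1/2$ it follows from $G(rx)\le(1-(x/2)^b)/b\le\log2+(1-x^b)/b$. This proves (A.8).

Apply (A.8) at $r_k$ on the event $\{\zeta\ge k\}$, multiply by $\rho^k$, take expectations and sum over $k$. Since $EG(r_0)\le E\log^+(\delta/\theta_0)\le C\delta$, Step 2 gives

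$$(1-\rho^n)j_n\le(1-\rho)\sum_{k\ge0}\rho^kj_k\le C\eta\delta.\tag{A.9}$$

Next we bound $\rho$. For a large absolute constant $R$, all $x\ge0$ and all $0<\alpha\le3/2$,

$$x^\alpha(\log x+R\log^2x)\ge\{(x-1)+(x-1)^2\}\,1\{|x-1|\le1/2\}.$$

Taking expectations gives $\Lambda'+R\Lambda''\ge\beta-1+\sigma^2-o(\sigma^2)\ge\delta^2/2$ on $(0,3/2]$. By convexity, $\Lambda'\ge0$ to the right of $a$. Integrating $(e^{\alpha/R}\Lambda'(\alpha))'\ge\delta^2/(2R)$ gives $\Lambda'(\alpha)\ge c\delta^2(\alpha-a)$. Hence $\Lambda(a+\eta)\ge1+c\delta^2\eta^2$.

Choose $\eta=1/(2\delta n^{1/2})$. Then $1-\rho^n\ge c$, and (A.9) gives $j_n\le Cn^{-1/2}$. This completes (i).

The derivation of (A.9) used only that $\Lambda(a)=1<\Lambda(a+\eta)$. It therefore applies with $(a,\eta)$ replaced by $(0,b)$, and then $j_n=P\{\zeta\ge n\}$. Letting $n\to\infty$ proves (ii). ∎

**Lemma A.5.** *Let Assumptions 2.1 and 3.1 hold, without covariates. Then*

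$$\sup_{x,y}\mathcal K^n[f(\cdot-x)](y)\le CP\{\zeta\ge n\}.\tag{A.10}$$

*If $\delta\to0$ and $F\in\{f,q^2\}$, there is $\mu_F\in[0,C\delta]$ such that, for all $n\ge1$,*

$$|EF(y_n)-\mu_F|\le Cn^{-1/2},\qquad E\Big(\sum_{i=1}^nF(y_i)-n\mu_F\Big)^2\le C(n^{3/2}\mu_F+n).\tag{A.11}$$

*In particular, (b′) holds when $\delta\to0$.*

*Proof.* We have $F(y)=\int e^{\mathrm ity}\widehat F(t)\,dt$, with $\widehat F(t)=e^{-|t|}/2$ for $F=f$ and $\widehat F(t)=(1-|t|)e^{-|t|}/4$ for $F=q^2$. Both are bounded in modulus by $Ce^{-|t|/2}$. By (A.1) and independence,

$$\mathcal K^nF(y)=\int\widehat F(t)\,E\Big[e^{\mathrm it\Pi_ny}\prod_{k<n}\phi(t\Pi_k)\Big]dt.$$

A translation does not change $|\widehat F|$, so (A.6) gives (A.10). It also gives

$$|\mathcal K^{n+1}F(0)-\mathcal K^nF(0)|\le CP\{\zeta=n\},\qquad |\mathcal K^nF(y)-\mathcal K^nF(0)|\le C(1+|y|)\iota_n.$$

Hence $\mu_F=\lim_n\mathcal K^nF(0)$ exists. By Lemma A.4, $\mu_F\le C\delta$ and

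$$|\mathcal K^nF(y)-\mu_F|\le Cn^{-1/2}+C(1+|y|)\iota_n.$$

The first part of (A.11) follows.

By the Cauchy–Schwarz inequality, $\iota_k^2\le CP\{\zeta=k\}$. Therefore

$$\sum_{n\le k<2n}\iota_k\le C\big(nP\{n\le\zeta<\infty\}\big)^{1/2}\le Cn^{1/4},$$

and summing over dyadic blocks gives $\sum_{k\le n}\iota_k\le Cn^{1/4}$. Let $\Sigma=\sum_{i=1}^nF(y_i)$. Since $(1+|y|)F(y)\le CF(y)^{1/2}$, the Markov property yields

$$E\Sigma^2\le2\mu_F\sum_{i=1}^n(n-i)EF(y_i)+Cn^{1/2}E\Sigma+Cn^{1/4}(nE\Sigma)^{1/2}.$$

The first term is at most $n^2\mu_F^2+Cn^{3/2}\mu_F$. The last is at most $C(n+n^{1/2}E\Sigma)$. As $E\Sigma=n\mu_F+O(n^{1/2})$, the second part of (A.11) follows. Taking $F=f$ and using (F6) gives (b′). ∎

## B. Proofs

As usual in proofs of uniformity (see Andrews et al., 2020), it suffices to show that every admissible sequence of parameters has a subsequence along which $T_m\Rightarrow T_\psi$. We may therefore assume that the parameters converge, with $\beta_*\in[-\infty,\infty]$.

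### Proof of Theorem 3.1

Here $\sigma_*>0$. If $\beta_*$ is finite and $\gamma_*<0$, apply Lemmas A.1 and A.2. Otherwise Lemma A.3 gives (b′). Since $|v_i-\sigma^2|\le Cf(y_{i-1})$, conditions (a) and (c′) hold with $s_m=\sigma_*$, and Lemma A.1 applies. ∎

### Proof of Theorem 3.2

Let $m\sigma^4\to\infty$. By the previous proof we may assume that $\sigma_*=0$. If $|\beta_*|<1$, Lemma A.2 applies.

Suppose that $|\beta_*|>1$, and fix $b\in(1,|\beta_*|)$. Then $p_m=P\{|A_0|<b\}=o(\sigma^2)$. Let $\nu$ be the first $k\ge1$ with $|A_k|<b$. For $k<\nu$ we have $\theta_k\ge\theta_0b^k$. Also

$$E\prod_{j<k}\{1-\kappa(\theta_0b^j)\}\le P\{\theta_0<b^{-k/2}\}+(1-c_0)^{k/2-1}\le Ce^{-ck}.$$

So (A.10) gives

$$\sup_y\mathcal K^nf(y)\le CEe^{-c\min(\nu,n)}\le C(p_m+e^{-cn}).$$

This implies (A.5), and hence (b′). It also shows that $\sum_{i\le mt}Ef(y_i)=o(m\sigma^2)$ and $\sup_{i\ge m}Ef(y_i)=o(\sigma^2)$. Thus (a) and (c′) hold with $s_m=\sigma$.

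Suppose that $|\beta_*|=1$, so that $\delta\to0$. Put $s_m^2=\sigma^2+\sigma_u^2\mu_{q^2}$, and note that $m^{1/2}s_m^2\to\infty$. Lemma A.5 gives (a) and (b′). By (b′), $m^{-1}\sum_{i\le mt}w_i^2\to t$ in probability. By (A.11),

$$E\Big(\sum_{i\le mt}q_i^2-mt\mu_{q^2}\Big)^2=O(m^{3/2}s_m^2+m)=o(m^2s_m^4).$$

Hence (c′) holds. In each case Lemma A.1 gives $T_m\Rightarrow T_\psi$, which proves (3.1).

For the converse, suppose that $m^{1/2}\underline\sigma_m^2\le\vartheta<\infty$ along a subsequence. Then the parameters of Theorem 3.3, with $\sigma^2=\vartheta m^{-1/2}$ and $y_0=0$, are admissible. That theorem, proved next, shows that $T_m$ has a limit law different from that of $T_\psi$. So (3.1) fails. ∎

### Proof of Theorem 3.3

Local time limits for integrable functions of a random walk are classical (see Park and Phillips, 1999). In our setting the role of the reflected walk is played by $\sigma^{-1}\operatorname{arsinh}(\sigma|y_i|/\sigma_u)$, a coordinate suggested by the identity of Bougerol (1983).

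*Step 1: bounds.* Let $\bar A_i=A_i$ if $|\sigma e_i|\le1/4$, and $\bar A_i=1$ otherwise. Then $\bar A_i\in[1/2,2]$ and $P\{\bar A_0\ne A_0\}=o(\sigma^4)=o(1/m)$. Taylor's formula and the choice of $\beta$ give

$$E\log\bar A_0=O(\sigma^4),\qquad E|\log\bar A_0|^3=O(\sigma^3),\qquad \sigma^{-1}\log\bar A_0\to e_0\ \text{ in }L^2.\tag{B.1}$$

Hence $\Lambda(\sigma)\ge1+\sigma^4/2-o(\sigma^4)>1$. As $\delta\asymp\sigma$, the two parts of Lemma A.4 give $P\{\zeta\ge n\}\le C\min(n,m)^{-1/2}$. Put $\|F\|_*=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|F|$. By (A.10),

$$E|F(y_n)|\le C\|F\|_*\min(n,m)^{-1/2},\qquad n\ge1.\tag{B.2}$$

So (a) holds with $s_m=\sigma$, and (b′) holds by Lemma A.5. It remains to establish (c).

Fix $t_0>0$. All approximations below are uniform in $t\le t_0$ and $n\le mt_0$. Let $\mathcal B$ be the Banach space of continuous functions with $\|F\|_*<\infty$, and let $B_m(t)=m^{-1/2}\sum_{i\le mt}e_i$. In Steps 2 and 3 we prove that

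$$m^{-1/2}\sum_{i\le mt}F(y_i)=\sigma_u^{-1}\Big(\int F\Big)\max_{s\le t}(-B_m(s))+o_P(1),\qquad F\in\mathcal B.\tag{B.3}$$

Dividing $y_i$ by $\sigma_u$, we may take $\sigma_u=1$ in those two steps.

*Step 2: functions with integral zero.* Put $y_i'=\bar A_iy_{i-1}+u_i$, $\bar{\mathcal K}H(y)=EH(\bar A_0y+u_0)$ and $\mathcal K_0H(y)=EH(y+u_0)$. With probability tending to one, $y_i'=y_i$ for all $i\le mt_0$. On that event,

$$H(y_n)-H(y_0)=\sum_{i=1}^n\{H(y_i')-\bar{\mathcal K}H(y_{i-1})\}+\sum_{i=0}^{n-1}(\bar{\mathcal K}H-H)(y_i).\tag{B.4}$$

Translations, and dilations by factors in $[1/2,2]$, are uniformly bounded and strongly continuous on $\mathcal B$. So $\bar{\mathcal K}H\to\mathcal K_0H$ in $\mathcal B$ for each $H\in\mathcal B$. For such $H$, (B.2) shows that the martingale in (B.4) has variance $O(m^{1/2})$. Therefore (B.3) holds for $F=\mathcal K_0H-H$. By (B.2) it also holds on the closure of this class.

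That closure contains every $F\in\mathcal B$ with $\int F=0$. To see this, let $\mathcal L$ be a continuous linear functional that vanishes on the class. By (F4), the map $x\mapsto\mathcal L(H(\cdot+x))$ is constant for each $H\in\mathcal B$. Hence

$$\mathcal L(F)\int H=\mathcal L(F*H)=\mathcal L(H)\int F.$$

So $\mathcal L$ vanishes whenever $\int F=0$, and the Hahn–Banach theorem gives the claim.

It now suffices to prove (B.3) for a single function with integral one. We use $h(x)=E|x+u_0|-|x|$. This function is nonnegative, continuous and unimodal, and $\int h=Eu_0^2=1$.

*Step 3: a Tanaka formula.* Take $H(y)=\sigma^{-1}\operatorname{arsinh}(\sigma|y|)$. Let $\omega(x)=|x|(1+x^2)^{-3/2}$ and $\omega_\sigma(y)=\sigma\omega(\sigma y)$. The distributional second derivative of $H$ is a mass 2 at the origin minus $\omega_\sigma$. Taylor's formula with integral remainder gives

$$\mathcal K_0H-H=h-\tfrac12h*\omega_\sigma.$$

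The function $G(x)=\operatorname{arsinh}(e^x)$ satisfies $0\le G'\le1$, $G''(x)=\omega(e^x)$ and $|G'''|\le2G''$. By (B.1), uniformly in $y$,

$$EH(\bar A_0y)-H(y)=\tfrac12(1+o(1))\,\omega_\sigma(y)+O(\sigma^3).$$

Now $Eh(\bar A_0\,\cdot)\to h$ in $\mathcal B$. The function $E(h*\omega_\sigma)(\bar A_0\,\cdot)-\omega_\sigma$ tends to zero in $L^1$, as the substitution $x=\sigma y$ shows. Its total variation is $O(\sigma)$. Since $\|\cdot\|_*$ is at most the $L^1$ norm plus the total variation, we obtain

$$|\bar{\mathcal K}H-H-h|\le F_m+C\sigma^3,\qquad\text{with }\|F_m\|_*\to0.$$

By (B.2), and since $m\sigma^3=o(m^{1/2})$, the last sum in (B.4) equals $\sum_{i\le n}h(y_i)+o_P(m^{1/2})$.

To treat the martingale in (B.4), put $\epsilon_m(y)=E\{H(\bar A_0y+u_0)-H(y)-e_0\}^2$. This is uniformly bounded, because $|H'|\le1$ and $0\le G'\le1$. If $\sigma|y|\ge R$, then

$$|H(\bar A_0y+u_0)-H(\bar A_0y)|\le|u_0|\big(4/R+1\{4\sigma|u_0|>R\}\big),$$

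$$|H(\bar A_0y)-H(y)-\sigma^{-1}\log\bar A_0|\le CR^{-2}\sigma^{-1}|\log\bar A_0|.$$

Hence $\lim_{R\to\infty}\limsup_m\sup_{\sigma|y|\ge R}\epsilon_m(y)=0$. By (B.2), $\sum_{i\le mt_0}P\{\sigma|y_i|<R\}=O(m^{1/2}/\sigma)=o(m)$. Doob's inequality shows that the martingale equals $\sum_{i\le n}e_i+o_P(m^{1/2})$. With $L_m(t)=m^{-1/2}\sum_{i\le mt}h(y_i)$, we have proved that

$$0\le m^{-1/2}H(y_{\lfloor mt\rfloor})=B_m(t)+L_m(t)+o_P(1).$$

As $L_m$ is nondecreasing, this gives $L_m(t)\ge\max_{s\le t}(-B_m(s))-o_P(1)$.

For the reverse inequality, fix $\epsilon>0$. Let $ms$ be the last index $i\le mt$ with $|y_i|\le\epsilon m^{1/2}$. By (B.2), the terms with $|y_i|>\epsilon m^{1/2}$ contribute $o_P(1)$ to $L_m(t_0)$. Since $H(y)\le|y|$,

$$L_m(t)=L_m(s)+o_P(1)\le\epsilon-B_m(s)+o_P(1).$$

This proves (B.3).

*Step 4: the limit.* Let $N_m(t)=\sigma^{-1}m^{-1/2}\sum_{i\le mt}u_iq_i$. By (B.2) and Doob's inequality,

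$$S_{\lfloor mt\rfloor}/(\sigma m^{1/2})=B_m(t)+N_m(t)+o_P(1).$$

We have $\langle B_m,N_m\rangle=0$. Since $\int q^2=\pi/2$, (B.3) gives $\langle N_m\rangle(t)=\varrho\max_{s\le t}(-B_m(s))+o_P(1)$. The Lindeberg condition holds as in Lemma A.1. By (F2), every limit point $(W_1,N)$ is a pair of orthogonal continuous martingales with brackets $t$ and $\varrho L(t)$. By (F5), $N=W_2(\varrho L)$ with $W_2$ independent of $W_1$. So (c) holds with the stated $M$ and with $V=1+\varrho L(1)$. Lemma A.1 gives the limit law.

*Step 5: the tails.* Taking $t=1$ shows that $T_{\psi,\varrho}\ge|M(2)-2M(1)|/(2V^{1/2})$. Given $W_1$, the variable $M(2)-2M(1)$ is normal with variance $\varrho L(2)$. For large $x$, the event $\{L(1)\le1,\ L(2)\ge x\}$ has probability at least $e^{-x^2}$. Hence

$$P\{T_{\psi,\varrho}>z\}\ge e^{-x^2}P\{W(1)>Czx^{-1/2}\}.$$

The choice $x=z^{2/3}$ gives the lower bound. The upper bound holds because $T_\psi$ is the supremum of an almost surely bounded Gaussian process. ∎

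### Proof of Theorem 4.1

If $\gamma_*<0$, apply Lemmas A.1 and A.2. So let $\gamma_*\ge0$.

We do not need a rate of divergence for $|y_i|$. Instead, we show that one quantity $U$ measures both the information about $\lambda$ and the effect of $\widehat\lambda_m$ on the detector. The use of ladder epochs for critical affine recursions is classical (see Babillot et al., 1997).

For $x\ge1$, let $\nu_x$ be the first $j\ge1$ with $|\Pi_j|>x$. Put $\Phi(x)=E\min(\nu_x,m)$ and $U=\Phi(1)$.

Since $\gamma_*\ge0$ and $|A_0^*|$ is not identically one, we have $E|A_0^*|^{1/2}>1$ and $\sup_j|\Pi_j^*|=\infty$ a.s. Hence there are $c>0$ and $R>1$ such that

$$P\{|A_0|>1+c\}\ge c,\qquad E\min(|A_0|,R)^{1/2}\ge1+c,\qquad U=o(m).\tag{B.5}$$

The Markov property gives $\Phi(xx')\le\Phi(x)+\Phi(x')$ and $\Phi(1+c)\le U+(1-c)\Phi(1+c)$. Therefore

$$\Phi(x)\le C(1+\log x)U.\tag{B.6}$$

*Step 1: an upper bound.* We show that

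$$E[\min(1,|y_{n+k}|^{-1})\mid\mathcal F_n]\le\varpi_k,\tag{B.7}$$

where the constants $\varpi_k$ are nonincreasing and $\sum_{k=0}^m\varpi_k\le CU$. In particular $\varpi_m\le CU/m$.

Given $\mathcal F_n$, the variable $y_{n+k}$ is distributed as $Y+\sum_{j<k}\Pi_ju_{j+1}$, where the errors are fresh copies and $Y$ depends on them only through the $A$'s. Choose each $u_j$ from two independent copies by a fair sign $\varsigma_j$. Then $u_j$ equals their average plus $\varsigma_j\Delta_j$, where $\Delta_j$ is half their difference. Pick $0<d_0<d_1$ such that $p_0=P\{d_0\le|\Delta_1|\le d_1\}>0$, and let $x_0=2d_1/d_0$.

Put $t_0=0$, and let $t_{l+1}$ be the first $j>t_l$ with $|\Pi_j|>x_0|\Pi_{t_l}|$. Let $n_k=\#\{l:t_l<k\}$. Let $N$ count those $l$ with $t_l<k$ and $d_0\le|\Delta_{t_l+1}|\le d_1$.

The corresponding coefficients $|\Pi_{t_l}\Delta_{t_l+1}|$ are at least $d_0$, and each is at least twice the previous one. Their $2^N$ signed sums are therefore at least $2d_0$ apart. Averaging over these $N$ signs bounds the mean of $\min(1,|y_{n+k}|^{-1})$ by $C(N+1)2^{-N}\le C(3/4)^N$. Given the $A$'s, $N$ is binomial with parameters $n_k$ and $p_0$. So (B.7) holds with $\varpi_k=CE(1-p_0/4)^{n_k}$.

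The expected number of $k\le m$ with $n_k=l+1$ is at most $\Phi(x_0)$. Summing over $l$ and using (B.6) gives $\sum_{k=0}^m\varpi_k\le CU$.

Both $f(y)$ and $|q(y)|$ are at most $\min(1,|y|^{-1})$. Hence (B.7) and $U=o(m)$ give (a) and (c′) with $s_m=\sigma_*$.

*Step 2: a lower bound.* Let $\mathbf G=\sum_{i=2}^m\mathbf x_i\mathbf x_i^\top f(y_{i-1})$. We show that

$$\|\mathbf G^{-1}\|=O_P(1/U).\tag{B.8}$$

Call $n\ge0$ a *record* if $|A_j\cdots A_n|\le1$ for all $1\le j\le n$. Records are the visits to 1 of the Markov chain $Z_n=\max(1,|A_n|Z_{n-1})$, $Z_0=1$. They thus form a possibly terminating renewal process. Let $\Xi$ denote its generic gap.

By time reversal, $n$ is a record with probability $P\{\nu_1>n\}$. So the expected number of records in $[0,m)$ is $U$. Summing the truncated gaps that follow these records gives $U\,E\min(\Xi,m)\le2m$. Markov's inequality, applied to the first $\lfloor\epsilon U\rfloor$ truncated gaps, yields

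$$P\{\text{there are at most }\epsilon U\text{ records in }[0,m/2]\}\le4\epsilon.\tag{B.9}$$

The $A$'s are independent of the additive terms in (4.1). Time reversal, the Markov property and (B.6) therefore give

$$\begin{aligned}\sum_{n<m}E[|y_n|;\ n\text{ is a record}]&\le C\sum_{n<m}\sum_{j=0}^nE[|\Pi_j|;\nu_1>n]\\&\le C\sum_{j\ge0}E[|\Pi_j|\,\Phi(1/|\Pi_j|);\nu_1>j]\\&\le CU\sum_{j\ge0}E[|\Pi_j|^{1/2};\nu_1>j].\end{aligned}$$

Here terms with $\Pi_j=0$ are zero. By (B.5), the bounded process $\min(|\Pi_j|,R)^{1/2}$ has drift at least $c|\Pi_j|^{1/2}$ before time $\nu_1$. So the last sum is at most $R^{1/2}/c$. Hence, for $R_1$ large enough, the expected number of records $n<m$ with $|y_n|>R_1$ is at most $\epsilon^2U/2$.

By the ergodic theorem, there are $J$ and $R_2$ such that the event

$$\Omega_n=\Big\{\sum_{i=n+2}^{n+J+1}\mathbf x_i\mathbf x_i^\top\succeq I,\quad\max_{n<i\le n+J}(|e_i|+|u_i|+\|\mathbf x_i\|)\le R_2\Big\}$$

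has probability at least $1-\epsilon^2/2$. This event is independent of whether $n$ is a record. Call a record *good* if $|y_n|\le R_1$ and $\Omega_n$ occurs. The expected number of records in $[0,m)$ that are not good is at most $\epsilon^2U$.

By (B.9) and Markov's inequality, with probability at least $1-6\epsilon$ there are at least $\epsilon U/2$ good records in $[0,m/2]$. After a good record $n$, the values $y_{n+1},\dots,y_{n+J}$ are bounded by a constant depending on $\epsilon$. So the window $n+2\le i\le n+J+1$ contributes at least $c_\epsilon I$ to $\mathbf G$. Each index lies in at most $J$ windows, and (B.8) follows.

*Step 3: condition (b).* Let

$$\mathbf h=\sum_{i=2}^m\mathbf x_iq_i,\qquad \mathbf r=\sum_{i=2}^m\mathbf x_i(\sigma e_iy_{i-1}+u_i)f(y_{i-1}).$$

By (B.7), $E\|\mathbf h\|+E\|\mathbf r\|^2\le CU$ and $\sum_{i=2}^mw_i=m+O_P(U)$. The normal equations and (B.8) give

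$$\widehat\beta_m-\beta=\frac{S_m-\mathbf h^\top\mathbf G^{-1}\mathbf r}{\sum_{i=2}^mw_i-\mathbf h^\top\mathbf G^{-1}\mathbf h}=\frac{S_m}m+o_P(m^{-1/2}),$$

$$\widehat\lambda_m-\lambda=\mathbf G^{-1}\{\mathbf r-\mathbf h(\widehat\beta_m-\beta)\}=O_P(U^{-1/2}).$$

Now

$$\xi_i-\widehat\xi_i=(\widehat\beta_m-\beta)\{1-f(y_{i-1})\}+(\widehat\lambda_m-\lambda)^\top\mathbf x_iq_i.$$

By (B.7), the sum of squares in (b) is $O_P(1)$. Put $Y_i=(1+\|\mathbf x_i\|)\min(1,|y_{i-1}|^{-1})$. The rest of (b) follows once we show that

$$\sup_{k\ge1}\frac1{g(k/m)}\sum_{i=m+1}^{m+k}Y_i=o_P\big((mU)^{1/2}\big).\tag{B.10}$$

For $i>m$ we have $EY_i\le CU/m$. Splitting into dyadic ranges shows that, for each fixed $J$, the supremum over $k\le Jm$ is $O_P(U)$.

For $k>Jm$ we use the blocks $\Sigma_j=\sum_{jm<i\le(j+1)m}Y_i$, $j\ge1$. By (B.7) and the Cauchy–Schwarz inequality,

$$E[\Sigma_j\mid\mathcal F_{(j-1)m}]\le\frac{CU}m\sum_{jm<i\le(j+1)m}(1+\|\mathbf x_i\|),\qquad E\Sigma_j^2\le CmU.$$

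By the maximal ergodic inequality, the averages of these conditional means over $j\le l$ are $O_P(U)$, uniformly in $l$. The centred blocks with $j$ of a given parity are martingale differences. So (F1) gives

$$P\Big\{\sup_{l\ge J}\frac1l\Big|\sum_{j\le l}\big(\Sigma_j-E[\Sigma_j\mid\mathcal F_{(j-1)m}]\big)\Big|>\epsilon(mU)^{1/2}\Big\}\le\frac C{\epsilon^2J}.$$

Since $g(t)\ge t$ and $U=o((mU)^{1/2})$, letting first $m$ and then $J$ tend to infinity proves (B.10). Lemma A.1 completes the proof. ∎
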